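\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\title{On sensing capacity for binary signals under arbitrary linear observations: time sharing is optimal up to a bounded SNR gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how many components of a Bernoulli$(\alpha)$ signal can be monitored per sensor, to within a given distortion, when the sensors take noisy linear observations at a fixed SNR and the sensing matrix may be chosen freely. Existing upper bounds to this sensing capacity divide a Gaussian channel capacity by the rate distortion function. We show that the correct denominator is the chord joining the end points of that function. This holds under squared distortion for every $\alpha$, and under Hamming distortion for $\alpha\le 1/7$. The main step is a version of Fano's inequality that is linear in the distortion and is valid for every real sensing matrix. Together with a time sharing construction it gives the following results. (a) At high SNR, sensing capacity is determined up to an additive constant, so its pre-log is determined exactly. The remaining SNR gap tends to $0$ dB as $\alpha\to0$. (b) At all SNRs and distortions, sensing capacity is given by a single formula up to an absolute constant factor in SNR. We also show that under Hamming distortion the chord is beaten at $\alpha=1/2$, so some sparsity assumption is necessary.
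\end{abstract}

\section{Introduction}
In this paper we are concerned with the best performance that a network of linear sensors can attain at a fixed SNR. In applications such as target localization and occupancy monitoring, each of $n$ sites is either active or inactive. Each of $m$ power limited sensors reports a weighted sum of the sites in noise,
\begin{equation}\label{eq:model}
\bY=\sqrt{s}\,\bG\bX+\bN .
\end{equation}
Here $s$ is the SNR, the rows of $\bG$ have unit norm, and the components of $\bX$ are i.i.d.\ Bernoulli$(\alpha)$. Sensing capacity, a term due to Rachlin, Negi and Khosla \cite{RNK}, is the largest ratio $n/m$ at which $\bX$ can be reconstructed to within an average distortion $d_0$.

For Hamming distortion and Gaussian $\bG$, Aeron, Zhao and Saligrama \cite[Lemma 5.1]{AZS} bounded sensing capacity from above by
\begin{equation}\label{eq:old}
\frac{\frac12\log(1+\alpha s)}{R_X(d_0)},\qquad R_X(d_0)=h(\alpha)-h(d_0),
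\end{equation}
where $h$ is the binary entropy. They pointed out an SNR gap between their upper and lower bounds. For the i.i.d.\ Gaussian ensemble, the limiting mutual information and minimum mean square error (MMSE) have since been found exactly \cite{RP,BMDK}.

Less is known when the matrix is optimized. Reeves and Gastpar showed that i.i.d.\ matrices can be strictly suboptimal \cite{RG1}, and gave converse bounds valid for all matrices \cite{RG2}. Wu and Verd\'u \cite[Section 4.2]{WV} defined the distortion of the optimal linear encoder and noted that no general formula for it was known. At fixed distortion, the converses for arbitrary matrices in these works rest on the rate distortion function, as (\ref{eq:old}) does. Nonlinear encoders attain that function, so one has to ask how much is lost by linearity.

For noiseless encoders that are linear over $\mathbb F_2$, this question goes back to Ancheta \cite{Anc} and Massey \cite{Mas}. Ancheta for $\alpha=1/2$, and recently Wu \cite{Wu} for all $\alpha$, showed that the best one can do is to encode part of the signal losslessly and ignore the rest. We prove a counterpart for real matrices in Gaussian noise. For $\alpha\le1/7$, every $\bG$, every $s$, and every estimator with expected Hamming distortion $\bar d$ per component, we show that
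\begin{equation}\label{eq:intro}
H(\bX|\bY)\le n\,\frac{h(\alpha)}{\alpha}\,\bar d+2m .
\end{equation}
Fano's inequality gives $nh(\bar d)$ instead. The term $2m$ does not grow with the SNR, whereas a sensor can deliver about $\frac12\log s$ nats. As a result $R_X(d_0)$ in (\ref{eq:old}) can be replaced by the strictly larger $h(\alpha)(1-d_0/\alpha)$, at the price of a constant factor in SNR. We then show that the new bound is achievable up to such a factor.

The paper is arranged as follows.
\begin{itemize}
\item[1.] Section \ref{sec:setup} gives the model and the main theorem.
\item[2.] Section \ref{sec:fano} states the linear version of Fano's inequality. Its proof is in the Appendix.
\item[3.] Section \ref{sec:constr} bounds the probability of error of a minimum distance decoder.
\item[4.] Sections \ref{sec:ub} and \ref{sec:lb} derive the upper and lower bounds to sensing capacity.
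\item[5.] Section \ref{sec:compare} compares them with earlier bounds.
\item[6.] Section \ref{sec:dense} exhibits a structured matrix that beats time sharing for dense signals.
\end{itemize}

\section{Problem Set-up}\label{sec:setup}
\subsection{Signal model and distortion measures}
Logarithms are natural. In (\ref{eq:model}), $\bX\in\{0,1\}^n$ is i.i.d.\ Bernoulli$(\alpha)$ with $0<\alpha\le1/2$, and $\bN\sim{\cal N}(0,I_m)$ is independent of $\bX$. The matrix $\bG\in\mathbb R^{m\times n}$ has rows of unit $\ell_2$ norm and is known to the decoder. We write $\sigma^2=\alpha(1-\alpha)$. The distortion is additive over components, and we consider two cases.
\begin{itemize}
\item[(H)] \textbf{Hamming distortion}, with $\alpha\le1/7$. We put $D=\alpha$.
\item[(S)] \textbf{Squared distortion}, with any $\alpha\le 1/2$ and estimates in $[0,1]$. We put $D=\sigma^2$.
\end{itemize}
In each case $D$ is the least distortion attainable without observations.

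For $0<d_0<D$, the sensing capacity $C(d_0,s)$ is the supremum of $\liminf_{n} n/m_n$ over all sequences of $m_n\times n$ sensing matrices and decoders for which
\[
\Pr\Big(\tfrac1n d(\bX,\hat\bX(\bY))>d_0\Big)\to0 .
\]
Allowing a random matrix, independent of $(\bX,\bN)$, does not change $C$, since one may fix a good realization. Upper bounds to $C$ therefore apply to every ensemble, whatever its diversity or correlation.

\subsection{Main result}
Define
\[
R_L(d)=h(\alpha)\Big(1-\frac dD\Big),\qquad
C_*(d_0,s)=\min\left\{\frac{\frac12\log(1+\sigma^2s)}{R_L(d_0)},\ \frac{s}{\log(D/d_0)}\right\}.
\]

\begin{thm}\label{thm:main}
In each of the cases (H) and (S), the following hold for all $0<d_0<D$.
\begin{itemize}
\item[(a)] For every $s>0$,
\[
C(d_0,s)\le\frac{\frac12\log(1+\sigma^2s)+K_\alpha}{R_L(d_0)} .
\]
The constant $K_\alpha$ is given in (\ref{eq:K}). It is less than $2$ in case (H) and less than $0.78$ in case (S). In both cases $K_\alpha\sim\log\log(1/\alpha)/\log(1/\alpha)$ as $\alpha\to0$.
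\item[(b)] As $s\to\infty$ with $\alpha$ and $d_0$ fixed,
\[
C(d_0,s)\ge\frac{\frac12\log(1+\sigma^2s)-o(1)}{R_L(d_0)} .
\]
\item[(c)] For every $s>0$,
\[
C_*(d_0,s/160)\le C(d_0,s)\le C_*(d_0,56s).
\]
\end{itemize}
\end{thm}

In particular,
\[
C(d_0,s)=\frac{\log s}{2h(\alpha)(1-d_0/D)}+O(1)\qquad(s\to\infty).
\]
At high SNR the bounds (a) and (b) differ by the factor $e^{2K_\alpha}$ in SNR, which tends to $1$ as $\alpha\to0$.

We do not claim that $K_\alpha$ or the constants in (c) are optimal. For Hamming distortion with $\alpha>1/7$ we improve the pre-log of (\ref{eq:old}) in Corollary \ref{cor:allalpha}, but we do not determine it. The Gaussian mixture signals also studied in \cite{AZS} are not treated here.

\section{Lower bounds to the distortion of estimation algorithms}\label{sec:fano}
We first fix the constants. Let
\[
c=\frac{h(\alpha)}{D},\qquad J=\log\frac{1-\alpha}{\alpha},\qquad \Lambda=\frac{J}{1-2\alpha},\qquad q(x)=\frac1x\log\frac1{1-x},
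\]
with $\Lambda=2$ at $\alpha=1/2$. Put
\[
\text{(H):}\quad \eta=q(\alpha)\frac{1-\alpha}{1-2\alpha}-1,\quad \rho=(1-\alpha)\Lambda;
\qquad\qquad \text{(S):}\quad\eta=0,\quad\rho=\Lambda .
\]
Let $\kappa=c-\Lambda-\eta$, which is positive by Lemma \ref{lem:scalar}, and let
\begin{equation}\label{eq:K}
K_\alpha=\Big(1+\frac\eta2\Big)\int_0^1\frac{d\theta}{(1-\theta)\kappa+\theta\rho}
=\Big(1+\frac\eta2\Big)\frac{\log(\rho/\kappa)}{\rho-\kappa}.
\end{equation}

\begin{lem}[Linear Fano inequality]\label{lem:fano}
Assume (H) or (S). Let $\bA$ be any real $m\times n$ matrix and let $\bY=\bA\bX+\bN$. For any estimator, with $\bar d=\frac1n\ex\, d(\bX,\hat\bX(\bY))$,
\[
H(\bX|\bY)\le n\,\frac{h(\alpha)}{D}\,\bar d+K_\alpha m .
\]
Equivalently, $I(\bX;\bY)\ge nR_L(\bar d)-K_\alpha m$.
\end{lem}
\begin{IEEEproof} The proof is given in Section \ref{app:fano} of the Appendix. \end{IEEEproof}

The lemma holds for all finite $m,n$ and places no bound on $\bA$. The last term cannot be dropped in general. For example, take case (S) with $m=n=1$, $\alpha=1/2$ and $\bA=\sqrt\gamma$. Then $H(X|Y)=\log2-\gamma/8+o(\gamma)$, while the posterior mean gives the smaller value $c\bar d=\log 2-(\gamma/4)\log2+o(\gamma)$.

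The distortion of each component is at most $1$, so $\bar d\le d_0+\Pr(\frac1nd(\bX,\hat\bX)>d_0)$. This gives a bound on the probability of error.

\begin{cor}\label{cor:pe}
Under the assumptions of Lemma \ref{lem:fano},
\[
\Pr\Big(\tfrac1nd(\bX,\hat\bX(\bY))>d_0\Big)\ge\frac{D}{h(\alpha)}\left(R_L(d_0)-\frac{I(\bX;\bY)+K_\alpha m}{n}\right).
\]
\end{cor}

\subsection{An inequality for a single component}
The next lemma is where linearity of the observations is exploited. Let $\bA_j$ be the columns of $\bA$. For $B\subseteq\{1,\dots,n\}$, $i\in B$ and $t>0$, define
\[
\bY_{B,t}=\sqrt t\sum_{j\in B}\bA_jX_j+\bN,\qquad
v_i(B,t)=\ex\big(X_i-\ex[X_i|\bY_{B,t}]\big)^2\in(0,\sigma^2].
\]
The response of $v_i$ to the removal of other components, and to an increase in SNR, is measured by
\[
\cI_i=\sum_{j\in B\setminus i}\big[v_i(B,t)-v_i(B\setminus j,t)\big],\qquad
\cG_i=-t\,\partial_tv_i(B,t).
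\]

\begin{lem}\label{lem:infl}
Every term of $\cI_i$ is nonnegative, and $\cG_i\ge0$. With $v=v_i(B,t)$,
\[
\Lambda\,\cI_i+2\,\cG_i\ge v\log\frac{\sigma^2}{v},\qquad\qquad
\cI_i+\cG_i\ge v\Big(1-\frac v{\sigma^2}\Big).
\]
\end{lem}
\begin{IEEEproof} The proof is given in Section \ref{app:infl} of the Appendix. \end{IEEEproof}

\subsection{Remarks on the method of proof}
Fano's bound exceeds the chord by roughly $v\log(\sigma^2/v)$ for a component with MMSE $v$. By Lemma \ref{lem:infl}, the MMSE of that component falls at a rate proportional to this excess when other components are revealed and the SNR is raised. We do both operations at once, for a bounded time, and the fall in MMSE pays for the excess. Raising the SNR by a bounded factor releases $O(1)$ nats per sensor. This is the origin of the term $K_\alpha m$.

Several ingredients are borrowed. Differentiating an entropy along random erasures and bounding the resulting influences is the method of Kudekar et al.\ \cite{KKMPSU}. Influences on the MMSE of a single bit were used by Reeves and Pfister \cite{RPRM}. The lower bound (\ref{eq:FS}) on entropy, and its combination with a log-Sobolev inequality, follow Falik and Samorodnitsky \cite{FS}. Samorodnitsky \cite{Sam} also compares noise with erasures by means of a log-Sobolev inequality.

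The closest earlier statement is Wu's theorem \cite{Wu}, which suggested the form of Lemma \ref{lem:fano}. It rests on an entropy bound for Bernoulli measures conditioned on an affine subspace of $\mathbb F_2^n$. The posterior in (\ref{eq:model}) has no such structure. In fact Section \ref{sec:dense} shows that the conclusion over $\mathbb F_2$ fails for real matrices at $\alpha=1/2$.

\section{A constructive bound on the probability of error}\label{sec:constr}
In this section we analyze a Gaussian matrix under minimum distance decoding. The argument is a union bound of a standard type, cf.\ \cite{RG1}, and it applies to all $\alpha\le1/2$. For $0\le r\le1$ let
\[
W(r)=\alpha h((1-\alpha)r)+(1-\alpha)h(\alpha r).
\]
Then $W(1)=h(\alpha)$. Also $W'(r)=\sigma^2\log\big(1+\frac{1-r}{\sigma^2r^2}\big)$, so $W$ is strictly increasing.

\begin{lem}\label{lem:ach}
Let $\beta>0$ and $0<r_0<1$ satisfy
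\begin{equation}\label{eq:cond}
2\beta W(r)<\log\Big(1+\frac{\sigma^2s\,r}{2-r}\Big)\qquad\text{for all }r\in[r_0,1].
\end{equation}
Then for signals of length $k\to\infty$ there are sensing matrices with $m=\lceil k/\beta\rceil$ rows, and binary valued decoders, that make at most $2\sigma^2r_0k$ errors with probability tending to one.
\end{lem}

\begin{IEEEproof}
By compactness, (\ref{eq:cond}) remains true with some $s'<s$ in place of $s$. Put $P=\sigma^2s'$. Let $\bA$ have i.i.d.\ ${\cal N}(0,s'/k)$ entries and let $\bY=\bA\bX+\bN$. Let ${\cal T}$ be the set of binary vectors whose weight is within $k^{2/3}$ of $\alpha k$, so that $\Pr(\bX\in{\cal T})\to1$. The decoder minimizes $\|\bY-\bA x'\|$ over $x'\in{\cal T}$. All $o(1)$ terms below are uniform over ${\cal T}$.

Condition on $\bX=x\in{\cal T}$ and put $\tilde x=x-\alpha\mathbf 1$. Write the Hamming distance from $x$ to $x'\in{\cal T}$ as $2\sigma^2rk$, where $r\le2+o(1)$. Both $x-\alpha\mathbf 1$ and $x'-\alpha\mathbf 1$ have squared norm $\sigma^2k+O(k^{2/3})$. Hence
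\[
x-x'=(r+o(1))\,\tilde x+u,\qquad u\perp\tilde x,\qquad \|u\|^2=k\big(\sigma^2r(2-r)+o(1)\big).
\]
With probability tending to one, the three quantities $\|\bN\|^2/m$, $\|\bA\tilde x\|^2/m$ and $\bN^T\bA\tilde x/m$ are within $k^{-1/4}$ of $1$, $P$ and $0$. Condition on such a pair $(\bN,\bA\tilde x)$. Then $\bY-\bA x'=V+\bA u$, where $V$ is fixed and
\[
\|V\|^2=m(1+Pr^2+o(1)),\qquad \bA u\sim{\cal N}(0,bI_m),\qquad b=Pr(2-r)+o(1).
\]
For $\ell\in[\frac12,1]$, Markov's inequality applied to $\exp(-\frac\ell2\|V+\bA u\|^2)$ gives
\[
\Pr\big(\|\bY-\bA x'\|\le\|\bN\|\big)\le
\exp\Big\{-\frac m2\Big[\log(1+\ell b)+\frac{\ell(1+Pr^2)}{1+\ell b}-\ell\Big]+o(m)\Big\}.
\]
If $r\le1$, take $\ell=1/(2-r)$. Up to $o(1)$ the bracket equals $\log(1+Pr)-y$, with $y=\frac{(1-r)Pr}{(2-r)(1+Pr)}$. Since $-y\ge\log(1-y)$, this is at least $\log(1+\frac{Pr}{2-r})$. If $r>1$, take $\ell=1$. Minimizing over $1+b>0$ shows that the bracket is at least $\log(1+Pr^2)\ge\log(1+P)$.

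For $r\le1$, the vector $x'$ arises by flipping $\sigma^2rk+O(k^{2/3})$ ones and $\sigma^2rk+O(k^{2/3})$ zeros of $x$. There are at most $e^{k(W(r)+o(1))}$ such vectors. For $r>1$ we use $|{\cal T}|\le e^{k(W(1)+o(1))}$. There are at most $k$ nonzero distances. By (\ref{eq:cond}) and the union bound, the probability that the decoder returns an $x'$ with $r\ge r_0$ tends to zero.

It remains to normalize the rows. Since $\|\bA\|_F^2/m\to s'$ in probability, we can fix realizations with $0<\|\bA\|_F^2\le sm$ and vanishing probability of error. Scale them up so that $\|\bA\|_F^2=sm$. This cannot hurt, since the decoder can rescale and add noise. By the Schur--Horn theorem there is an orthogonal matrix $O$ such that $O\bA\bA^TO^T$ has constant diagonal. Then $\bG=O\bA/\sqrt s$ has unit rows and gives an equivalent observation.
\end{IEEEproof}

\section{Sensing Capacity: Upper bounds, arbitrary matrices}\label{sec:ub}
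\subsection{The time sharing bound}
The Gaussian maximum entropy bound and concavity of $\log\det$ give, for every $\bG$ with unit rows,
\begin{equation}\label{eq:MI}
I(\bX;\bY)\le\tfrac12\log\det(I_m+\sigma^2s\,\bG\bG^T)\le\tfrac m2\log(1+\sigma^2s).
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
If the probability of error tends to zero, Corollary \ref{cor:pe} and (\ref{eq:MI}) give
\[
R_L(d_0)\le\frac mn\Big(\tfrac12\log(1+\sigma^2s)+K_\alpha\Big)+o(1).
\]
The statements about $K_\alpha$ are proved in Lemma \ref{lem:scalar}(iv).
\end{IEEEproof}

Case (S) also yields a Hamming bound with no sparsity assumption.

\begin{cor}\label{cor:allalpha}
Under Hamming distortion, for all $0<d_0<\alpha\le1/2$,
\[
C(d_0,s)\le\frac{\frac12\log(1+\sigma^2s)+0.78}{h(\alpha)\big(1-\frac{d_0}\alpha\big)\big(1-\frac{d_0}{1-\alpha}\big)} .
\]
The denominator is strictly larger than $h(\alpha)-h(d_0)$.
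\end{cor}
\begin{IEEEproof}
Let $\pi_i$ be the smaller of the two posterior probabilities of $X_i$. For a successful sequence, $\frac1n\sum_i\ex\pi_i\le d_0+o(1)$. By Jensen's inequality the average MMSE, which is $\frac1n\sum_i\ex\pi_i(1-\pi_i)$, is at most $d_0(1-d_0)+o(1)$. Apply case (S) of Lemma \ref{lem:fano} to the posterior mean, and use (\ref{eq:MI}) and
\[
\sigma^2-d_0(1-d_0)=(\alpha-d_0)(1-\alpha-d_0).
\]
The last claim says that $h(d_0)/(d_0(1-d_0))>h(\alpha)/\sigma^2$. It follows from the strict concavity in Lemma \ref{lem:scalar}(i).
\end{IEEEproof}

\subsection{A bound for all SNR and all distortions}
\begin{lem}\label{lem:ubc}
In cases (H) and (S), $C(d_0,s)\le C_*(d_0,56s)$.
\end{lem}
\begin{IEEEproof}
Along a successful sequence, $\bar d\le d_0+o(1)$. We treat the two terms of $C_*$ in turn.

\emph{First term.} In case (H), Fano's inequality and concavity of $h$ give $I(\bX;\bY)\ge nJ(\alpha-\bar d)$. Moreover $c=J+q(\alpha)\le2J$, because $q(\alpha)<1.08<\log6\le J$. In case (S), the bound (\ref{eq:bit}) below and Lemma \ref{lem:scalar}(i) give $I(\bX;\bY)\ge n\Lambda(\sigma^2-\bar d)$. Moreover $c=\Lambda+\kappa\le2\Lambda$, because $\kappa\le1$ and $\Lambda\ge2$. So $I(\bX;\bY)\ge nR_L(\bar d)/2$ in both cases. With $P=\sigma^2s$, (\ref{eq:MI}) and part (a) now give
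\[
2R_L(d_0)\,C(d_0,s)\le\log\min\{(1+P)^2,\ e^4(1+P)\}\le\log(1+56P).
\]
The last step uses the first entry when $P\le54$, and the second, with $e^4<55$, when $P\ge54$.

\emph{Second term.} This is the usual genie bound. Given all other components, $X_i$ is observed through a scalar Gaussian channel. Its SNR $\gamma_i$ is $s$ times the squared norm of the $i$th column of $\bG$, so $\sum_i\gamma_i=sm$. We claim that the Bayes risk of a scalar channel with SNR $\gamma$ is at least $De^{-\gamma}$.

In case (H), with $Z\sim{\cal N}(0,1)$, the risk equals $\alpha\,\ex\exp\{-(\gamma/2+\sqrt\gamma Z-J)_+\}$. By Jensen's inequality and $(x-J)_+\le x^2/(4J)$, it is at least $\alpha e^{-\gamma/2-\gamma/(4J)}\ge\alpha e^{-\gamma}$. In case (S), the posterior mean satisfies $\mu'(y)=\sqrt\gamma\,\mu(1-\mu)$. By (\ref{eq:dv}) the risk $v(\gamma)$ then satisfies $-v'=\ex\,\mu^2(1-\mu)^2\le v/4$, so $v\ge\sigma^2e^{-\gamma/4}$.

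By convexity, $\bar d\ge De^{-sm/n}$. Hence $C(d_0,s)\le s/\log(D/d_0)$.
\end{IEEEproof}

\section{Sensing Capacity: Lower bounds, partial coverage}\label{sec:lb}
We let the sensors cover only part of the field. This time sharing device is well known \cite{Mas,RG1,WV}.

\begin{lem}\label{lem:ts}
If (\ref{eq:cond}) holds and $2r_0<d_0/D$, then
\[
C(d_0,s)\ge\frac{\beta(1-2r_0)}{1-d_0/D}.
\]
\end{lem}
\begin{IEEEproof}
Choose $\vartheta$ with $\frac{1-d_0/D}{1-2r_0}<\vartheta<1$. Apply Lemma \ref{lem:ach} to $k=\lceil\vartheta n\rceil$ components and give the others zero columns. Estimate those others by $0$ under Hamming distortion and by $\alpha$ under squared distortion. With probability tending to one the distortion per component is at most
\[
2\sigma^2r_0\vartheta+(1-\vartheta)D+o(1)\le D\big(1-\vartheta(1-2r_0)\big)+o(1)<d_0 .
\]
Since $n/m\to\beta/\vartheta$, the lemma follows on letting $\vartheta$ decrease to its lower limit.
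\end{IEEEproof}

\subsection{High SNR}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
Fix $\epsilon>0$. Put $L=\log(1+\sigma^2s)$ and $\beta=(L-\epsilon)/(2h(\alpha))$, with $s$ large. The right side of (\ref{eq:cond}) is at least $L+\log\frac r{2-r}$. Choose $r_1\in(0,1)$ with $\log\frac{r_1}{2-r_1}>-\epsilon$. Then (\ref{eq:cond}) holds on $[r_1,1]$.

Let $\zeta=1-W(r_1)/h(\alpha)\in(0,1)$ and $r_0=2e^{-\zeta L}$. For $r\in[r_0,r_1]$,
\[
2\beta W(r)<(1-\zeta)L=L+\log\frac{r_0}2\le L+\log\frac r{2-r}.
\]
So for large $s$, Lemma \ref{lem:ts} gives $2R_L(d_0)\,C(d_0,s)\ge(L-\epsilon)(1-2r_0)$. The result follows because $Lr_0\to0$ and $\epsilon$ is arbitrary.
\end{IEEEproof}

\subsection{All SNR and all distortions}
The following lemma and Lemma \ref{lem:ubc} together prove Theorem \ref{thm:main}(c).

\begin{lem}
For every $s_0>0$, $C(d_0,160s_0)\ge C_*(d_0,s_0)$.
\end{lem}
\begin{IEEEproof}
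From $h(x)\le x\log(e/x)$ we get $W(r)\le\sigma^2r\,[2+\log(1/\sigma^2)+2\log(1/r)]$. Both $2\sigma^2$ and $\sigma^2\log(1/\sigma^2)$ are at most $h(\alpha)$. Therefore
\begin{equation}\label{eq:W}
W(r)\le2r\big[h(\alpha)+\sigma^2\log(1/r)\big]\le h(\alpha)\,r\big[2+\log(1/r)\big].
\end{equation}
Let $P_0=\sigma^2s_0$, $p=\min\{1,P_0\}$ and $\beta_0=(1-d_0/D)\,C_*(d_0,s_0)$. Since $1-d_0/D\le\log(D/d_0)$, the definition of $C_*$ gives
\begin{equation}\label{eq:b0}
2\beta_0h(\alpha)\le\log(1+P_0)\le P_0,\qquad \beta_0\log\frac{4D}{d_0}\le(1+\log4)s_0<2.4\,s_0 .
\end{equation}
Choose
\[
r_1=\frac1{8(1+P_0)},\qquad r_0=\min\Big\{r_1,\frac{d_0}{4D}\Big\},\qquad\beta=\frac{\beta_0}{1-2r_0}.
\]
Then $\beta/\beta_0\le1+\frac1{3(1+P_0)}\le\frac43$, and so $2\beta h(\alpha)\le\log(1+P_0)+p/3$. By Lemma \ref{lem:ts} it suffices to show that
\[
2\beta W(r)<\log(1+80z),\qquad z=P_0r,\quad r\in[r_0,1].
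\]

\emph{The range $r\ge r_1$.} Here $z\ge p/16$. Let $g=W(r)/h(\alpha)\le1$. By (\ref{eq:W}), $g\log(1/r)\le2/e+4/e^2<4/3$. Also $\log(1+P_0)\le\log(1+z)+\min\{\log(1/r),P_0\}$. Hence
\[
2\beta W(r)\le g\log(1+P_0)+\frac p3\le\log(1+z)+\frac{5p}3 .
\]
The required inequality follows from
\[
\log\frac{1+80z}{1+z}\ge\log\frac{1+5p}{1+p/16}\ge\Big(\log6-\frac1{16}\Big)p>\frac{5p}3 .
\]

\emph{The range $r_0\le r<r_1$.} Here $r\ge d_0/(4D)$ and $z<1/8$. By (\ref{eq:W}), (\ref{eq:b0}) and concavity of the logarithm,
\[
2\beta W(r)\le\tfrac83(1+4.8)z<8z\log11\le\log(1+80z).
\]
\end{IEEEproof}

Nothing in this section used $\alpha\le1/7$. For Hamming distortion and any $\alpha\le1/2$, the lower bound in (b) and Corollary \ref{cor:allalpha} therefore determine the pre-log to within the factor $1-d_0/(1-\alpha)$.

\section{Comparison with earlier bounds}\label{sec:compare}
Call the limit of $C(d_0,s)/(\frac12\log s)$ the pre-log. The bound (\ref{eq:old}) allows the value $1/R_X(d_0)$. So does the separation bound for arbitrary encoders used in \cite{WV}, and \cite[Theorem 1]{RG2} is the corresponding bound for a support recovery metric. Theorem \ref{thm:main} shows that the true value is $1/R_L(d_0)$.

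In both cases $R_L$ is the chord of a strictly convex rate distortion function, so the improvement is strict for every $0<d_0<D$. For example, under Hamming distortion with $\alpha=0.1$ and $d_0=0.05$, the pre-log in (\ref{eq:old}) is $7.90$ and the true one is $6.15$. Measured in dB, the distance from the rate distortion bound to sensing capacity thus grows without limit as $s\to\infty$.

The formulas of \cite{RP,BMDK} are exact for the i.i.d.\ Gaussian ensemble, but they do not bound other matrices. The scaling $s/\log(1/d_0)$ at small distortion, which is the second term of $C_*$, is already present in \cite{RG1,RG2}. The new ingredient in Theorem \ref{thm:main} is the converse with denominator $R_L$.

The theorem also calls for a correction to \cite[Lemma 6.1]{AZS}, which for binary signals asserts the achievability of
\[
\frac{\frac12\log(1+sd_0/2)}{h(\alpha)-d_0\log(1/d_0)} .
\]
If $d_0\le\alpha/e$, then $\log(1/d_0)>h(\alpha)/\alpha$ and this denominator is smaller than $R_L(d_0)$. For $\alpha\le1/7$ and large $s$ the asserted rate therefore violates Theorem \ref{thm:main}(a). The discrepancy comes from the union bound in that proof. It counts the typical sequences outside a Hamming ball by dividing by the volume of the ball, which undercounts them.

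\section{Effect of structure of $\bG$ for dense signals}\label{sec:dense}
Here we show that case (H) of Theorem \ref{thm:main} cannot be extended to all $\alpha$.

\begin{lem}
Let $\alpha=1/2$, let $k$ be odd, and let $d_0=\frac12-\frac1{4\sqrt k}$. Under Hamming distortion,
\[
\liminf_{s\to\infty}\frac{C(d_0,s)}{\frac12\log s}\ge\frac k{\log(k+1)} .
\]
\end{lem}
\begin{IEEEproof}
Let $M=\lfloor(\log s-\log\log s)/(2\log(k+1))\rfloor$. Give each sensor its own $M$ disjoint blocks of $k$ components. It weights block $l$ by $(k+1)^l$, for $0\le l<M$, and the row is then normalized. The norm before normalization is at most $(k+1)^M$.

The sensor thus observes a multiple of an integer whose digits in base $k+1$ are the block sums. The multiplier is at least $\sqrt{\log s}$, so rounding recovers all these sums with probability tending to one as $s\to\infty$.

Estimate each component by the majority value in its block. For a block sum $S$ we have $\ex(2S-k)^2=k$ and $\ex(2S-k)^4\le3k^2$, so H\"older's inequality gives $\ex|2S-k|\ge\sqrt{k/3}$. The expected distortion is therefore at most $\frac12-\frac1{2\sqrt{3k}}+o(1)$, which is below $d_0$ for large $s$. The law of large numbers over sensors gives $C(d_0,s)\ge kM$.
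\end{IEEEproof}

For $k=1023$ this pre-log is $102.3/\log2$. Time sharing gives only $1/(h(\alpha)(1-2d_0))=2\sqrt k/\log2<64/\log2$.

\section{Appendix}
\subsection{Standard facts}
For $F\ge0$ let $\Ent(F)=\ex F\log F-\ex F\log\ex F$. Let $f$ be a bounded function of independent Bernoulli$(\alpha)$ variables $X_j$ and an independent standard Gaussian vector $\bN$, smooth in $\bN$ with bounded gradient. Let $\Var_j$ denote variance over $X_j$ with all other variables fixed. Then
\begin{align}
\Ent(f^2)&\le\Lambda\sum_j\ex\,\Var_jf+2\,\ex\|\nabla_\bN f\|^2,\label{eq:lsi}\\
\Var(f)&\le\sum_j\ex\,\Var_jf+\ex\|\nabla_\bN f\|^2.\label{eq:poin}
\end{align}
The first is the tensorization of the two point log-Sobolev inequality $\Ent(f^2)\le\Lambda\Var(f)$ \cite{DSC} and of Gross's Gaussian inequality \cite{Gro}. The second combines the Efron--Stein and Gaussian Poincar\'e inequalities. See \cite[Chapters 3--5]{BLM}.

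For bounded $f>0$, Jensen's inequality applied to $\log(1/f)$, under the law with density $f^2/\ex f^2$, gives
\begin{equation}\label{eq:FS}
\Ent(f^2)\ge\ex f^2\,\log\frac{\ex f^2}{(\ex f)^2}.
\end{equation}

Next let $U=\sum_{j\in B}\bA_jX_j$ and $\mu(y)=\ex[X_i|\bY_{B,t}=y]$. We need the two derivatives
\begin{align}
-t\,\partial_tH(\bX_B|\bY_{B,t})&=\tfrac12\ex\big\|\sqrt t\,U-\ex[\sqrt t\,U|\bY_{B,t}]\big\|^2\le\frac m2,\label{eq:dH}\\
-t\,\partial_tv_i(B,t)&=\ex\|\nabla\mu(\bY_{B,t})\|^2.\label{eq:dv}
\end{align}
The equality in (\ref{eq:dH}) is the I-MMSE relation \cite{GSV}. The inequality follows by using $\bY_{B,t}$ itself as an estimate of $\sqrt t\,U$.

To verify (\ref{eq:dv}), let $\epsilon=1/t$. Let $p$ be the density of $Z=U+\sqrt\epsilon\,\bN$ and let $\nu(z)=\ex[X_i|Z=z]$. Both $p$ and $\nu p$ solve the heat equation $\partial_\epsilon=\frac12\Delta$. It follows that
\[
(\partial_\epsilon-\tfrac12\Delta)(\nu^2p)=-p\,\|\nabla\nu\|^2 .
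\]
Since $U$ takes finitely many values, the spatial derivatives of $\nu$ are bounded and $p$ has Gaussian tails. Integration therefore gives $\partial_\epsilon\ex\,\nu^2=-\ex\|\nabla\nu\|^2$. Now use $v_i=\alpha-\ex\,\nu^2$, $t\partial_t=-\epsilon\partial_\epsilon$ and $\mu(y)=\nu(\sqrt\epsilon\,y)$.

\subsection{Proof of Lemma \ref{lem:infl}}\label{app:infl}
Write $\mu=\ex[X_i|\bY_{B,t}]$ and fix $j\in B\setminus i$. By linearity, the pairs $(\bY_{B,t},X_j)$ and $(\bY_{B\setminus j,t},X_j)$ determine each other. Moreover $X_j$ is independent of $(X_i,\bY_{B\setminus j,t})$. Hence
\[
\mu^{(j)}:=\ex[X_i|\bY_{B,t},X_j]=\ex[X_i|\bY_{B\setminus j,t}].
\]
As a function of $(\bX,\bN)$, this estimate does not depend on $X_j$. The orthogonality principle now gives
\begin{equation}\label{eq:key}
v_i(B,t)-v_i(B\setminus j,t)=\ex(\mu-\mu^{(j)})^2\ge\ex\,\Var_j\mu\ge0 .
\end{equation}
By (\ref{eq:dv}), $\cG_i=\ex\|\nabla_\bN\mu\|^2\ge0$.

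Let $f=|X_i-\mu|$. A subscript $x$ will denote conditioning on $X_i=x$, an event of probability $p_x$. Under this conditioning $f$ equals $\mu$ or $1-\mu$, and is a function of the independent variables $(X_j)_{j\in B\setminus i}$ and $\bN$. Apply (\ref{eq:lsi}) and (\ref{eq:poin}), average over $x$, and use (\ref{eq:key}). This gives
\begin{equation}\label{eq:two}
\sum_xp_x\Ent_x(f^2)\le\Lambda\cI_i+2\cG_i,\qquad
\sum_xp_x\big[\ex_xf^2-(\ex_xf)^2\big]\le\cI_i+\cG_i .
\end{equation}
We have $\sum_xp_x\ex_xf^2=v$. Also
\[
p_1\ex_1f=\ex X_i(1-\mu)=\ex\mu(1-\mu)=v,
\]
and likewise $p_0\ex_0f=v$. Hence
\[
\sum_xp_x(\ex_xf)^2=\frac{v^2}\alpha+\frac{v^2}{1-\alpha}=\frac{v^2}{\sigma^2}.
\]
The second sum in (\ref{eq:two}) is therefore $v(1-v/\sigma^2)$. For the first, (\ref{eq:FS}) and the log-sum inequality give
\[
\sum_xp_x\Ent_x(f^2)\ge\sum_xp_x\ex_xf^2\,\log\frac{p_x\ex_xf^2}{p_x(\ex_xf)^2}\ge v\log\frac{\sigma^2}v .
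\]
This proves the lemma.

\subsection{Entropy as a function of variance}
For $0\le v\le1/4$, let $\delta(v)\in[0,\frac12]$ solve $\delta(1-\delta)=v$, and let $\varphi(v)=h(\delta(v))$. On $[0,\sigma^2]$ define
\[
w(v)=\begin{cases}1/(1-\delta(v))&\text{in case (H)},\\ 1&\text{in case (S)},\end{cases}
\qquad\psi(v)=c\,v\,w(v).
\]
Thus $\psi(v)=c\,\delta(v)$ in case (H) and $\psi(v)=cv$ in case (S).

\begin{lem}\label{lem:scalar}
The following statements hold.
\begin{itemize}
\item[(i)] The function $\varphi$ is increasing and strictly concave, with $\varphi(0)=0$ and $\varphi'(\sigma^2)=\Lambda\ge2$.
\item[(ii)] For $0\le v'\le v\le\sigma^2$,
\[
\psi(v)-\psi(v')\ge c\,w(v)(v-v'),\qquad\varphi(v)-\varphi(v')\ge\rho\,w(v)(v-v').
\]
\item[(iii)] For $0<v\le\sigma^2$,
\[
\varphi(v)-\psi(v)\le w(v)\,v\Big[\log\frac{\sigma^2}v+\eta\Big(1-\frac v{\sigma^2}\Big)\Big].
\]
\item[(iv)] We have $\eta\ge0$ and $0<\kappa\le1$, and $K_\alpha$ has the properties stated in Theorem \ref{thm:main}(a).
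\end{itemize}
\end{lem}

\begin{IEEEproof}
(i) For $z=x(1-x)$ with $0<x<1/2$,
\[
\varphi'(z)=\frac{\log((1-x)/x)}{1-2x}=\int_0^\infty\frac{du}{(u+x)(u+1-x)}=\int_0^\infty\frac{du}{u^2+u+z}.
\]
This is positive and strictly decreasing in $z$, and extends continuously to the value $2$ at $z=1/4$.

(ii) The first inequality holds because $w$ is nondecreasing. The second follows from concavity and $\varphi'(v)\ge\Lambda=\rho\,w(\sigma^2)\ge\rho\,w(v)$.

(iii) Consider case (S). With $z=x(1-x)$,
\[
\frac{\varphi(z)}z=\frac{\log(1/x)}{1-x}+\frac{\log(1/(1-x))}{x}=\int_0^\infty\Big(\frac1{u+x}+\frac1{u+1-x}\Big)\frac{du}{u+1}.
\]
Expanding the product $\big(\frac1{u+x}-\frac1{u+1}\big)\big(\frac1{u+1-x}-\frac1{u+1}\big)$ and integrating therefore gives
\begin{equation}\label{eq:kap}
\frac{\varphi(z)}z-\varphi'(z)=1-\int_0^\infty\frac{z\,du}{(u+1)^2(u^2+u+z)}\le1 .
\end{equation}
Since $c=\varphi(\sigma^2)/\sigma^2$, we obtain
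\[
\frac{\varphi(v)}v-c=\int_v^{\sigma^2}\Big(\frac{\varphi(z)}z-\varphi'(z)\Big)\frac{dz}z\le\log\frac{\sigma^2}v .
\]

Now consider case (H). We have $(h(x)/x)'=-q(x)/x$. The substitution $z=x(1-x)$ gives
\[
\frac{\varphi(v)-\psi(v)}{v\,w(v)}=\frac{h(\delta(v))}{\delta(v)}-\frac{h(\alpha)}\alpha=\int_v^{\sigma^2}b(\delta(z))\frac{dz}z,
\qquad b(x)=q(x)\frac{1-x}{1-2x}.
\]
The power series of $b$ has nonnegative coefficients and constant term $1$. So $(b(x)-1)/(x(1-x))$ is nonnegative and increasing on $(0,\frac12)$. Since $\eta=b(\alpha)-1$, we get $\eta\ge0$ and $b(\delta(z))\le1+\eta z/\sigma^2$ for $z\le\sigma^2$. Integration proves the claim.

(iv) The integral in (\ref{eq:K}) decreases in both $\kappa$ and $\rho$.

In case (S), $\kappa$ is the value of (\ref{eq:kap}) at $z=\sigma^2$. It decreases from $1$ to $4\log2-2$ as $\alpha$ increases from $0$ to $1/2$. Since $\rho\ge2$,
\[
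K_\alpha\le\frac{\log\big(2/(4\log2-2)\big)}{4-4\log2}<0.78 .
\]
In case (H), the identity $c=J+q(\alpha)$ gives
\[
\kappa=1-\frac{h(\alpha)+\alpha J}{1-2\alpha}.
\]
The numerator has derivative $2J-1/(1-\alpha)>0$ on $(0,1/7]$. On this interval, therefore, $\kappa$ and $\rho$ decrease with $\alpha$, while $\eta$ increases. At $\alpha=1/7$ we have $\kappa>0.067$, $\rho>2.15$ and $\eta<0.3$. Hence
\[
K_\alpha<1.15\cdot\frac{\log(2.15/0.067)}{2.15-0.067}<2 .
\]
In both cases $\eta\to0$, $\kappa\to1$ and $\rho\sim\log(1/\alpha)$ as $\alpha\to0$. This gives the asymptotic form of $K_\alpha$.
\end{IEEEproof}

Let $\mu=\ex[X_i|\bY_{B,t}]$. Part (i) and Jensen's inequality give
\begin{equation}\label{eq:bit}
H(X_i|\bY_{B,t})=\ex\,\varphi(\mu(1-\mu))\le\varphi(v_i(B,t)).
\end{equation}

\subsection{Proof of Lemma \ref{lem:fano}}\label{app:fano}
\emph{The interpolation.} Put $\lambda=\Lambda+\eta$ and $a=(2+\eta)/\lambda$. Add the first inequality of Lemma \ref{lem:infl} to $\eta$ times the second, and use Lemma \ref{lem:scalar}(iii). For all $B$, $t$ and $i\in B$, with $v_i=v_i(B,t)$, this gives
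\begin{equation}\label{eq:drift}
w(v_i)\,(\cI_i+a\,\cG_i)\ge\frac{\varphi(v_i)-\psi(v_i)}\lambda .
\end{equation}
Let $\theta(\tau)$ solve
\begin{equation}\label{eq:ode}
\lambda\,\theta'=(1-\theta)\kappa+\theta\rho,\qquad\theta(0)=0 .
\end{equation}
Since $\kappa,\rho>0$, it increases to $1$ at the finite time
\[
T=\lambda\int_0^1\frac{d\theta}{(1-\theta)\kappa+\theta\rho}.
\]
By (\ref{eq:K}), $aT/2=K_\alpha$.

Let $\Gamma_\theta=(1-\theta)\psi+\theta\varphi$ and $M_\theta=(1-\theta)c+\theta\rho$. By Lemma \ref{lem:scalar}(ii), for $0<v'\le v\le\sigma^2$,
\begin{equation}\label{eq:slope}
\Gamma_\theta(v)-\Gamma_\theta(v')\ge M_\theta\,w(v)(v-v'),\qquad\Gamma_\theta'(v)\ge M_\theta\,w(v).
\end{equation}
For $0\le\tau\le T$, with $t=e^{a\tau}$ and $\theta=\theta(\tau)$, define
\[
F(B,\tau)=H(\bX_B|\bY_{B,t})-\sum_{i\in B}\Gamma_\theta(v_i(B,t)).
\]
Let $B_\tau$ be a random set that contains each index independently with probability $e^{-\tau}$, and let $\Phi(\tau)=\ex F(B_\tau,\tau)$. Differentiating this finite sum gives
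\begin{equation}\label{eq:gen}
\Phi'(\tau)=\ex\Big[\partial_\tau F(B_\tau,\tau)+\sum_{j\in B_\tau}\big(F(B_\tau\setminus j,\tau)-F(B_\tau,\tau)\big)\Big].
\end{equation}
We bound the expression in brackets for each fixed set $B$.

\emph{Removing a component.} The chain rule and linearity give
\[
H(\bX_B|\bY_{B,t})=H(X_j|\bY_{B,t})+H(\bX_{B\setminus j}|\bY_{B\setminus j,t}).
\]
Removing $j$ also deletes the term $\Gamma_\theta(v_j)$ from the sum in $F$, and lowers each of the other terms. By (\ref{eq:bit}) and (\ref{eq:slope}),
\begin{align}
\sum_{j\in B}\big(F(B\setminus j,\tau)-F(B,\tau)\big)
&\ge\sum_{i\in B}\big[-\varphi(v_i)+\Gamma_\theta(v_i)+M_\theta w(v_i)\cI_i\big]\nonumber\\
&=\sum_{i\in B}\big[-(1-\theta)(\varphi-\psi)(v_i)+M_\theta w(v_i)\cI_i\big].\label{eq:p1}
\end{align}

\emph{Advancing $\tau$.} By (\ref{eq:dH}), (\ref{eq:slope}) and $\cG_i\ge0$,
\begin{equation}\label{eq:p2}
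\partial_\tau F(B,\tau)\ge-\frac{am}2+\sum_{i\in B}\big[-\theta'\,(\varphi-\psi)(v_i)+M_\theta w(v_i)\,a\,\cG_i\big].
\end{equation}

\emph{Conclusion.} By (\ref{eq:drift}), the sum of the right sides of (\ref{eq:p1}) and (\ref{eq:p2}) is at least
\[
-\frac{am}2+\Big[\frac{M_\theta}\lambda-(1-\theta)-\theta'\Big]\sum_{i\in B}(\varphi-\psi)(v_i).
\]
The bracket is zero, by (\ref{eq:ode}) and $\kappa=c-\lambda$. So (\ref{eq:gen}) gives $\Phi'\ge-am/2$ on $[0,T]$.

At time $T$ we have $\Gamma_1=\varphi$. Subadditivity of entropy and (\ref{eq:bit}) then give $\Phi(T)\le0$. It follows that $\Phi(0)\le amT/2=K_\alpha m$, that is,
\[
H(\bX|\bY)\le\sum_{i=1}^n\psi(v_i)+K_\alpha m,
\]
where $v_i$ is now the MMSE of $X_i$ given $\bY$.

In case (S), $\sum_i\psi(v_i)=c\sum_iv_i\le cn\bar d$. In case (H), let $\pi_i$ be the smaller posterior probability of $X_i$, and let $\bar\pi_i=\ex\pi_i\le1/2$ be the Bayes error. Then $v_i=\ex\pi_i(1-\pi_i)\le\bar\pi_i(1-\bar\pi_i)$, so $\delta(v_i)\le\bar\pi_i$. Hence $\sum_i\psi(v_i)\le c\sum_i\bar\pi_i\le cn\bar d$. This proves the lemma.

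\end{document}
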